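# Latency of Pipelined Broadcasts on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source broadcasts a stream of messages on a heterogeneous platform of $p$ processors, under the bidirectional one-port model. Beaumont, Legrand, Marchal, and Robert computed the best throughput $1/T^*$ and reached it with a schedule whose period may be exponentially long. We show that, for $0<\varepsilon\le1$, every platform can accept one message every $(1+\varepsilon)T^*$ time-units and deliver each of them within $O\big((\gamma p/\varepsilon)\min\{p,1/\varepsilon\}\big)$, where $\gamma$ is the duration of the slowest single-message transfer. The bound holds with or without start-up costs. When links may have start-up costs, it is optimal in the worst case, up to a constant factor, for all $p\ge16$ and all $\varepsilon$. In that model we also determine the worst-case order of the gap between the optimal makespan and the steady-state bound. Without start-up costs, we prove a worst-case latency of $\Omega(\gamma p/\varepsilon)$ for $p\ge7$, and we show that exactly optimal throughput can force a latency exponential in the input size.

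**Index Terms**—Scheduling, broadcast, heterogeneous platforms, steady state, latency, discrepancy.

## 1 Introduction

A processor that has many messages to broadcast can pipeline them, and can route different messages along different trees. There are three ways to evaluate the resulting schedule.

**Throughput:** the long-run number of messages broadcast per time-unit.

**Latency:** the longest time between the release of a message and its arrival at the last processor.

**Makespan:** the time needed to broadcast a given number $K$ of messages.

Beaumont, Legrand, Marchal, and Robert [1] settled the first criterion for arbitrary one-port platforms. Their main theorem computes the optimal throughput $1/T^*$ in polynomial time, together with a periodic schedule that achieves it. The period is built from least common multiples, and only its number of digits is polynomially bounded. The theorem therefore gives no polynomial bound on the latency, or on the number of messages needed before the schedule becomes efficient.

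We strengthen this theorem to a trade-off between throughput and latency. Slowing the source by a factor $1+\varepsilon$ always permits a latency of order
$$\frac{\gamma p}{\varepsilon}\,\min\Big\{p,\frac1\varepsilon\Big\}.$$
For fixed $\varepsilon$ this is $O(\gamma p)$, the order of the time that one message needs to cross an idle chain. The proof of this linear bound uses the recent solution of the Komlós problem [2], [3].

The upper bound holds in the *series of broadcasts* model of [1]. It remains valid when each transfer also pays a start-up cost, as in their *pipelined broadcast* problem. With start-up costs, we prove a matching lower bound in $p$ and $\varepsilon$ jointly. Without them, our bounds match in each parameter when the other is fixed, and the joint dependence remains open.

Section 2 gives the model and the main theorem. Section 3 compares several platforms and proves the lower bounds. Section 4 gives a simple schedule of latency $O(\gamma p^2/\varepsilon)$, and Section 5 gives our main construction, of latency $O(\gamma p/\varepsilon^2)$. Section 6 deals with the makespan. Earlier work is discussed in Section 7, and open questions in Section 8.

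## 2 Framework

The platform is a simple directed graph $G=(V,E)$ on $p\ge2$ processors, all reachable from the source $P_s$. A link $e$ has a rational cost $c_e>0$ and a rational start-up cost $\beta_e\ge0$. Let $\gamma=\max_e(\beta_e+c_e)$.

Each processor has a sending port and a receiving port. A *transfer* of $q$ messages on $e$ occupies the sending port of its tail and the receiving port of its head, without interruption, for $\beta_e+qc_e$ time-units. The sender must hold the messages when the transfer starts, and the receiver holds them when it ends. A port handles one transfer at a time. When all $\beta_e$ are zero, a transfer can be split into single messages at no cost, and we recover the SERIES model of [1].

A *broadcast tree* is a spanning tree directed away from $P_s$. Its *load* $a_\pi(T)$ on a port $\pi$ is the total cost $c_e$ of its links that use $\pi$. Thus $\sum_\pi a_\pi(T)\le2p\gamma$. Let
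$$T^*=\min_\lambda\max_\pi\sum_l\lambda_l\,a_\pi(T_l),\tag{1}$$
where $\lambda$ ranges over the probability distributions on broadcast trees. This is the value computed in [1], and $T^*\le p\gamma$.

Let $M(K)$ be the optimal makespan for $K$ messages available at time 0. The links on which a message is first received form a broadcast tree, so $M(K)\ge KT^*$.

A schedule has *slack* $\varepsilon$ and *latency* $\Lambda$ if message $i=0,1,\dots$ is released at time $i(1+\varepsilon)T^*$ and is held by every processor at most $\Lambda$ time-units later. Keeping only the first $K$ messages gives
$$M(K)-KT^*\le\varepsilon KT^*+\Lambda.\tag{2}$$

All constants hidden in $O$ and $\Omega$ are absolute.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ be rational, and let $\Phi=(p/\varepsilon)\min\{p,1/\varepsilon\}$.*

*(a) Every platform has a periodic schedule with slack $\varepsilon$ and latency $O(\gamma\Phi)$. It uses at most $2p$ trees and $4p$ links. If there are no start-up costs, the same trees also give a periodic schedule with slack 0.*

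*(b) For every $p\ge16$, there is an acyclic platform on $p$ processors, with start-up costs allowed, on which every schedule with slack $\varepsilon$ has latency $\Omega(\gamma\Phi)$.*

*(c) For every $p\ge7$, there is an acyclic platform on $p$ processors without start-up costs on which every schedule with slack $\varepsilon$ has latency $\Omega(\gamma p/\varepsilon)$. For every integer $b\ge2$, there is one with seven processors and $O(b)$-bit costs on which slack 0 forces latency $\Omega(2^b\gamma)$.*

The schedules in (a) have descriptions of size polynomial in the encoding of the platform and of $\varepsilon$. They are computed in polynomial time, apart from $O(\log p)$ calls to a vector balancing algorithm [4], which is polynomial in the unit-cost real-RAM model.

## 3 Comparing Platforms for Series of Broadcasts

This section proves parts (b) and (c). The lower bounds apply to all schedules, periodic or not.

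### 3.1 The Chain

On a directed path with unit costs and no start-up costs, $T^*=\gamma=1$ and $M(K)=K+p-2$. The latency is at least $p-1$. This proves (b), and the first claim of (c), whenever $\varepsilon$ exceeds a fixed constant.

### 3.2 A Chain with Leaves

To obtain larger delays, we force some links of a chain to work in bursts. The *backbone* is the path
$$B_0\to A_1\to B_1\to\cdots\to A_r\to B_r\to A_{r+1}.$$
The links $B_{i-1}\to A_i$ have cost 1. The *fast* links $A_i\to B_i$ have cost $1/d$.

For $1\le i\le r$, a leaf $C_i$ has two incoming links: one of cost $x$ from $A_i$, and a *hub link* of cost $y$ from a processor called its hub. We call $A_i,B_i,C_i$ *cell* $i$. The source has links of cost $1/p$ to $B_0$, to the hubs, and to enough extra leaves to make $p$ processors in all. Only hub links may have start-up costs.

Fix a schedule for $K$ messages that ends at time $K+\Delta$. We may assume that no processor receives a message twice, since removing a redundant copy only shortens a transfer.

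For a backbone link $e$, let $F_e(t)$ be its busy time in $[0,t]$ divided by $c_e$. If $f$ follows $e$ on the backbone, then $F_f\le F_e$, because a message must finish crossing $e$ before a transfer containing it starts on $f$. Define the backlog of cell $i$ by
$$Q_i=F_{B_{i-1}A_i}-F_{A_iB_i}\ge0.$$
Its *drop* on an interval $[t,t']$ is $Q_i(t)-Q_i(t')$. If the interval has length $\ell$, and the fast link is busy for a time $o$ within it, then
$$\text{drop}\ \ge\ d\,o-\ell.\tag{3}$$

**Lemma 1.** *For each cell, choose subintervals of $[0,K+\Delta]$ with disjoint interiors. If there are at most $n$ intervals in all, and their drops add up to at least $g>0$, then $\Delta(K+\Delta)\ge g^2/(2n)$.*

**Proof.** The first backbone link has $F_e(t)\le t$. The last has $F_e(t)\ge t-\Delta$, since it is idle for a total time $\Delta$. As $F_e(t)$ is nonincreasing along the backbone, $\sum_iQ_i(t)\le\Delta$. Hence $\sum_i\int Q_i\le\Delta(K+\Delta)$.

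The function $Q_i$ is piecewise linear with slope at most 1, so the total increase of $Q_i^2/2$ is at most $\int Q_i$. Since $Q_i(0)=0$, its total decrease is no larger. A drop $z>0$ decreases $Q_i^2/2$ by at least $z^2/2$. We sum over the positive drops and apply the Cauchy–Schwarz inequality. □

### 3.3 With Start-Up Costs

Let $d$ be an integer with $4\le d\le p/4$, and let $r=d\lfloor p/(4d)\rfloor\ge p/8$. Use $r/d$ hubs, each serving $d$ leaves. This requires $3r+3+r/d\le4r\le p$ processors. Set $x=2-2/d$ and $y=2/d$, and give each hub link a start-up cost of 1.

If every leaf receives half of the messages on each incoming link, no port has load above 1. The link $B_0\to A_1$ belongs to every tree. Hence $T^*=1$, and $1\le\gamma\le2$.

**Lemma 2.** *On this platform, $M(K)-K\ge\min\{K/(16d),\ \sqrt{pdK}/20\}$.*

**Proof.** Suppose that $\Delta\le K/(16d)$. On average over the cells, let a hub link carry $K/2+\theta$ messages in $\nu$ transfers. Its average busy time is $u=(K+2\theta)/d+\nu$. Each hub serves $d$ links, so $u\le(K+\Delta)/d$, that is,
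$$2\theta+d\nu\le\Delta.$$
The average idle time of the receiving port of $C_i$ is
$$I=K+\Delta-u-x(K/2-\theta)=\Delta-\nu+(2-4/d)\theta\ \ge\ 0.$$
Since $1\le2-4/d\le2$, these two inequalities give $-\Delta\le\theta\le\Delta/2$. Therefore $\nu\le3\Delta/d$ and $I\le2\Delta$.

While the fast link of cell $i$ is busy, $A_i$ cannot send to $C_i$. So $C_i$ is either idle or receiving from its hub. On average, the fast link is thus busy for at least $K/d-I$ time-units during the hub transfers of its cell. By (3), the drops on these transfers add up, on average, to at least
$$K-dI-u\ \ge\ K-2d\Delta-(K+\Delta)/d\ \ge\ K/2.$$
In particular, $\nu>0$ and $\Delta>0$. Lemma 1, with $g=rK/2$ and $n=3r\Delta/d$, gives $2K\Delta\ge rdK^2/(24\Delta)$. Thus $\Delta^2\ge pdK/384$. □

**Proof of Theorem 1(b).** By Section 3.1, we may assume that $\varepsilon\le1/128$. Take
$$d=\min\{\lfloor p/4\rfloor,\lfloor1/(32\varepsilon)\rfloor\},\qquad K=\lfloor pd/(40\varepsilon)^2\rfloor.$$
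Both terms in Lemma 2 are at least $2\varepsilon K$. By (2), $\Lambda\ge\varepsilon K=\Omega(pd/\varepsilon)=\Omega(\gamma\Phi)$. □

### 3.4 Without Start-Up Costs

Bursts can also be forced by transfer times that are slightly out of step. Let $d=2$, give every leaf its own hub, and let $r=\lfloor(p-3)/4\rfloor\ge1$. For a rational $\delta\in(0,1/4]$, set
$$y=2+\delta,\qquad x=\frac{y}{2y-1}\in\Big(\frac12,\frac23\Big].$$
If each leaf receives a fraction $1/(2y)$ of the messages from its hub, both of its incoming links have load $1/2$. Hence $T^*=1$, and $\gamma=y$.

**Lemma 3.** *On this platform, $M(K)-K\ge\min\{\delta K,\ r/\delta\}/100$.*

**Proof.** Suppose that $\Delta\le\delta K/100\le K/400$. Fix a cell, and let its hub link carry $K/(2y)+\theta$ messages. The sending port of $A_i$ is idle for a time $\Delta+x\theta$, and the receiving port of $C_i$ for a time $\Delta-(y-x)\theta$.

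The first quantity is nonnegative, so $\theta\ge-2\Delta$. Since $0\le y-2x\le5/4$, the two idle times add up to at most $5\Delta$. Also, the hub link carries at least $2K/9-K/200$ messages.

A *gap* is a maximal interval during which $A_i\to C_i$ is not busy. Every transfer on the fast link or on the hub link lies within one gap. Consider a gap of length $\ell$ in which these links carry $f$ and $m$ messages, respectively. The idle time of the two ports in this gap is
$$\iota=(\ell-f/2)+(\ell-ym),$$
and both terms are nonnegative.

Call the gap *short* if $\delta m\le1/4$, and *long* otherwise. In a short gap,
$$\iota\ge|ym-f/2|=|\delta m+(4m-f)/2|\ge\delta m.$$
So the short gaps contain at most $5\Delta/\delta\le K/20$ hub messages. The long gaps contain at least $(2/9-1/200-1/20)K\ge K/6$ hub messages, and there are at most $4\delta K$ long gaps.

By (3), the drop on a gap is at least $f-\ell\ge\ell-2\iota\ge2m-2\iota$. The drops on the long gaps of the cell therefore add up to at least $K/3-10\Delta\ge0.3K$. Lemma 1 gives
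$$\Delta(K+\Delta)\ge\frac{(0.3\,rK)^2}{8\delta rK},$$
and hence $\Delta\ge r/(100\delta)$. □

**Proof of Theorem 1(c).** We may assume that $\varepsilon\le1/800$. Take $\delta=200\varepsilon$ and $K=\lfloor r/\delta^2\rfloor$. Lemma 3 gives $M(K)-K\ge2\varepsilon K$, so $\Lambda\ge\varepsilon K=\Omega(p/\varepsilon)$ by (2).

For slack 0, take $p=7$, $\delta=2^{-b}$, and $K=4^b$. Then $\Lambda\ge M(K)-K\ge2^b/100$. □

The last example shows that the additive constant in $M(K)\le KT^*+\text{const}$ can be exponential in the input size, whatever algorithm is used.

## 4 Series of Broadcasts with Quadratic Latency

This section assembles standard tools into a first schedule. Lemmas 4 and 5 will be used again in Section 5. We need two results from [5, Chapters 53 and 20], which also underlie [1].

*Weighted branching theorem.* Let $x\ge0$ be rational link weights such that every nonempty $S\subseteq V\setminus\{P_s\}$ is entered by a total weight of at least 1. Then one can find in polynomial time a convex combination of broadcast trees that is dominated by $x$.

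*Weighted edge coloring theorem.* A bipartite graph with $m$ edges and nonnegative rational weights can be decomposed in polynomial time into at most $m$ weighted matchings, whose weights add up to the maximum weighted degree.

### 4.1 Sparse Sets of Trees

**Lemma 4.** *One can compute in polynomial time an optimal solution of (1) with at most $2p$ trees, whose union $E'$ has at most $4p$ links.*

**Proof.** Consider the polytope of vectors $x\ge0$ such that
$$\sum_{e\text{ enters }S}x_e\ge1\quad(\emptyset\ne S\subseteq V\setminus\{P_s\}),\qquad\sum_{e\text{ uses }\pi}c_ex_e\le T^*\quad(\text{all }\pi).$$
It is nonempty by (1). Compute a vertex $x$ by the ellipsoid method, separating with minimum cuts. The size of its support equals the rank of the tight cut and port constraints, restricted to the support.

We bound this rank by the usual uncrossing argument [6]. Let $\chi(S)$ be the incidence vector of the support links that enter $S$. If two tight sets $S,S'$ intersect, submodularity shows that $S\cap S'$ and $S\cup S'$ are tight, and that
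$$\chi(S)+\chi(S')=\chi(S\cap S')+\chi(S\cup S').$$
Two sets *cross* if they intersect and neither contains the other. Take a maximal laminar family of tight sets. Suppose that some tight $S$ has $\chi(S)$ outside the span of this family, and choose such an $S$ crossing the fewest members. By maximality, it crosses some member $S'$. Both $S\cap S'$ and $S\cup S'$ cross fewer members than $S$, so their vectors are in the span. The identity gives a contradiction.

A laminar family has at most $2p$ members, and there are $2p$ ports. So the support has at most $4p$ links.

The branching theorem now gives an optimal distribution on trees within the support. Its weights are subject to one equation and $2p-1$ port constraints, since no tree uses the receiving port of $P_s$. A basic solution of this system has at most $2p$ positive weights. □

We fix these trees $T_l$ and weights $\lambda_l$ from now on.

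**Lemma 5.** *For every integer $N\ge1$, one can compute in polynomial time integers $N_l\ge0$ with $\sum_lN_l=N$ and $\sum_lN_la_\pi(T_l)\le NT^*+4p\gamma$ for every port $\pi$.*

**Proof.** We follow Beck and Fiala [7]. Start from $z_l=N\lambda_l$. Suppose that $f>0$ coordinates are fractional. Their sum is an integer, so $f\ge2$.

Call $\pi$ *heavy* if the sum of $a_\pi(T_l)$ over the fractional coordinates exceeds $4p\gamma$. Fewer than $f/2$ ports are heavy. Preserving their loads and $\sum_lz_l$ thus imposes fewer than $f$ equations. Move the fractional coordinates subject to these equations until one becomes an integer, and repeat.

Each $z_l$ stays between the floor and the ceiling of its initial value. The load of a port is unchanged while it is heavy, and changes by at most $4p\gamma$ afterwards. □

### 4.2 The Schedule

**Theorem 2.** *For $0<\varepsilon\le1$, every platform has a periodic schedule on the trees $T_l$ with slack $\varepsilon$ and latency at most $18\gamma p^2/\varepsilon$. Without start-up costs, it also has one with slack 0.*

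**Proof.** Let $N=\lceil8p\gamma/(\varepsilon T^*)\rceil$ and $T^{\rm per}=(1+\varepsilon)NT^*$. Then
$$NT^*+8p\gamma\le T^{\rm per}\le18p\gamma/\varepsilon.$$
Assign the $N$ messages of each period to trees by Lemma 5, and let $n_e$ of them use link $e$. View $E'$ as a bipartite graph on the ports, with weights $n_ec_e$. Decompose it into at most $4p$ matchings, whose weights $\mu_i$ add up to at most $NT^*+4p\gamma$.

For every $\mu>0$,
$$\beta_e+\lceil\mu/c_e\rceil c_e\le\mu+\gamma.\tag{4}$$
Run matching $i$ for $\mu_i+\gamma$ time-units. All the matchings fit in one period, and by (4) each link $e$ can carry at least $n_e$ messages per period. A message released in period $q$ crosses the links at depth $j\ge1$ of its tree in period $q+j$. The latency is at most $pT^{\rm per}$.

For slack 0, we argue as in [1]. Decompose the weights $c_e\sum_{l:e\in T_l}\lambda_l$ into matchings of weights $\mu_i$. Choose $N$ so that all $N\lambda_l$ and $N\mu_i/c_e$ are integers. Running matching $i$ for $N\mu_i$ time-units gives a period of exactly $NT^*$. □

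## 5 Series of Broadcasts with Linear Latency

**Theorem 3.** *For $0<\varepsilon\le1$, every platform has a periodic schedule on the trees $T_l$ with slack $\varepsilon$ and latency $O(\gamma p/\varepsilon^2)$.*

Theorem 1(a) follows by using Theorem 2 when $\varepsilon<1/p$, and Theorem 3 otherwise.

### 5.1 Sketch of Proof

In Section 4, a message waits for a whole period at every hop. We now divide the period into $\Theta(p)$ *frames*, each of duration $O(\gamma/\varepsilon^2)$, and proceed in three steps.

1. We cut each tree into stages. A stage receives a number of frames proportional to the largest degree of its ports. Since $E'$ is sparse, a whole tree needs only $O(p)$ frames.
2. We position the stages so that, in every frame, the work of every port exceeds its average by only $O(\gamma)$.
3. We group the transmissions into parcels, and schedule the parcels by edge coloring.

The second step relies on the following result of Guo, Fang, and Lu [2]. Karingula and Lovett [3] give an elementary proof.

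**Theorem 4** ([2], [4])**.** *There is an absolute constant $\kappa$ such that, for all vectors $v_1,\dots,v_n\in\mathbb R^m$ of Euclidean norm at most 1, some signs $\sigma_i\in\{-1,1\}$ satisfy $\|\sum_i\sigma_iv_i\|_\infty\le\kappa$. With $\kappa=8272$, such signs can be found in deterministic polynomial time in the unit-cost real-RAM model.*

### 5.2 Stages and Windows

Let $\deg(\pi)$ be the number of links of $E'$ that use $\pi$, and ignore the ports of degree 0. We have $\deg(\pi)<p$ and $\sum_\pi\deg(\pi)\le8p$.

A *stage* of a tree is the set of its links that leave one internal processor. The stage *touches* the ports used by these links. Its *width* $w$ is the least power of two that is at least the degree of every port it touches. A port is touched by at most one stage of a given tree. Hence, for every tree,
$$\sum_{\text{stages}}w\le2\sum_\pi\deg(\pi)\le16p.\tag{5}$$

Suppose that a stage has $n_\pi$ links at port $\pi$, of total cost $a_\pi$. Then $a_\pi\le\gamma n_\pi$ and $n_\pi\le\deg(\pi)$. The stage has at most $w$ links, so $\sum_\pi n_\pi\le2w$. Therefore
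$$\sum_\pi\frac{a_\pi^2}{\gamma^2\,w\deg(\pi)}\le2.\tag{6}$$

Frames are numbered by integers. A period has $R$ frames, where $R$ is the power of two with $2p\le R<4p$. Every width divides $R$. For a power of two $w$, a *window* of width $w$ is a set of $w$ consecutive frames that starts at a multiple of $w$.

A *timetable* for a message assigns to each stage of its tree a window of the same width, contained in $[0,244p)$. The window in which a processor receives the message must precede the window in which it sends the message.

If a stage is assigned $\ell\le R$ consecutive frames, we spread its work evenly over them: it contributes $a_\pi/\ell$ to port $\pi$ at the residue modulo $R$ of each of these frames. The *density* of a port at a residue is the sum of these contributions over all stages of all messages.

### 5.3 Balanced Timetables

**Lemma 6.** *There is an absolute constant $\kappa'$ with the following property. Suppose that $N$ messages are assigned to the trees $T_l$, with total load at most $X$ on every port. Then they have timetables for which all densities are at most $X/R+\kappa'\gamma$.*

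**Proof.** Every stage starts with a *range* of $R$ frames, which we halve repeatedly until it becomes a window. We first describe a halving process that always yields timetables. We then choose the halves.

**Groups.** The *levels* are the integers $k$ with $1\le2^k<R$. A stage of width $w$ is *active* at level $k$ if $w\le2^k$. In that case, write $2^k=2^jw$, and give the stage the weight
$$\omega_k=(j+1)2^{-3j/2}\le1.$$
Inactive stages have weight 0.

Number the stages of each tree $1,2,\dots$ so that parents come before children, and let $w_i$ be the width of stage $i$. Put $g_k(i)=\lfloor\sum_{i'<i}\omega_k(i')\rfloor$. The stages of one message with a common value of $g_k$ form a *group* of level $k$. Each group has total weight less than 2.

Let $J_i$ be the sum of $2^k$ over the levels at which $g_k(i)\ne g_k(i+1)$. At level $k$, there are at most $\sum_i\omega_k(i)$ such indices $i$. Hence
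$$\sum_iJ_i\le\sum_iw_i\sum_{j\ge0}(j+1)2^{-j/2}\le12\sum_iw_i.$$
Let $\varphi_1=0$, and let $\varphi_{i+1}$ be the least multiple of $w_{i+1}$ such that
$$\varphi_{i+1}\ge\varphi_i+w_i+w_{i+1}+J_i.\tag{7}$$
By (5), every $\varphi_i$ is at most $15\sum_{i'}w_{i'}\le240p$.

**Halving.** The initial range of stage $i$ is $[\varphi_i,\varphi_i+R)\subseteq[0,244p)$. Each initial range covers every residue once, so all densities are initially at most $X/R$.

Process the levels in decreasing order. At level $k$, each group of each message receives a sign. The active stages of the group have ranges of length $2^{k+1}$. They keep the second half if the sign is $+1$, and the first half otherwise. The range of stage $i$ always starts at a multiple of $w_i$, and it ends up as a window $[z_i,z_i+w_i)$.

**Precedence.** Compare the total shifts $z_i-\varphi_i$ and $z_{i+1}-\varphi_{i+1}$. Level $k$ can shift stage $i$ without shifting stage $i+1$ only if $2^k<w_{i+1}$, or if the two stages lie in different groups. Thus
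$$(z_i-\varphi_i)-(z_{i+1}-\varphi_{i+1})\le w_{i+1}+J_i.$$
By (7), $z_{i+1}\ge z_i+w_i$. Every choice of signs therefore gives valid timetables.

**Choice of signs.** Fix a level $k$, the higher levels being done. We associate a vector with each group. Its coordinates are the triples $(\pi,w,I)$ in which

- $\pi$ is a port;
- $w=2^{k-j}$ is a power of two with $\deg(\pi)\le w\le2^k$;
- $I\subseteq[0,R)$ is a window with $w\le|I|\le2^k$.

Suppose that the group contains a stage of width $w$ that touches $\pi$ and whose current range starts in $I$ modulo $R$. There is at most one such stage, and we set the coordinate to
$$\frac{2^{-3j/4}\,a_\pi}{\gamma\sqrt{w\deg(\pi)}}.$$
Otherwise the coordinate is 0.

The start of a range lies in exactly $j+1$ of these windows. By (6), each stage contributes at most $2\omega_k$ to the squared norm of its group's vector. So every vector has norm at most 2. Theorem 4 provides signs such that, for every triple $(\pi,w,I)$,
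$$\Big|\sum\sigma\,a_\pi\Big|\le2\kappa\gamma\,2^{3j/4}\sqrt{w\deg(\pi)}.\tag{8}$$
The sum is over the stages of width $w$ that touch $\pi$ and start in $I$ modulo $R$, and $\sigma$ is the sign of the stage's group.

**Change in density.** Fix a port $\pi$ and a residue $t$. At level $k$, an active stage with start $z$ and sign $\sigma$ changes the density by

- $-\sigma a_\pi/2^{k+1}$, if $z\in(t-2^k,\,t]$ modulo $R$;
- $+\sigma a_\pi/2^{k+1}$, if $z\in(t-2^{k+1},\,t-2^k]$ modulo $R$;
- 0 otherwise.

Consider the stages of one width $w=2^{k-j}$. Each of the two cyclic intervals contains $2^j$ consecutive multiples of $w$. The windows of width $w$ that start at these multiples cover a cyclic interval of length $2^k$. Cut it at a multiple of $2^k$ and expand the two lengths in binary. This partitions it into at most $2(j+1)$ windows, with widths between $w$ and $2^k$.

We apply (8) to each of these windows. The stages of width $w$ change the density by at most
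$$\frac{4(j+1)\cdot2\kappa\gamma\,2^{3j/4}\sqrt{w\deg(\pi)}}{2^{j+1}w}
=4\kappa\gamma\,(j+1)2^{-j/4}\sqrt{\frac{\deg(\pi)}{w}}.$$
It remains to sum over all levels and widths. We have $\sum_{j\ge0}(j+1)2^{-j/4}<40$. The sum of $\sqrt{\deg(\pi)/w}$ over the powers of two $w\ge\deg(\pi)$ is less than $3.5$. The total change is thus at most $560\kappa\gamma$. □

**Compactness.** The number $N$ may be exponential in the input size, so we store messages by classes. A class consists of messages with the same tree and the same signs so far.

At each level, in a class of $n$ messages, give $\lfloor n/2\rfloor$ messages the sign $+1$ on all their groups, and give $\lfloor n/2\rfloor$ others the sign $-1$. Their vectors cancel. Theorem 4 is applied only to the remaining messages, at most one per class. The number of classes at most triples at each level, so it never exceeds $2p\cdot3^{\log_2R}=O(p^3)$.

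The vectors have polynomially many coordinates. To make them rational, round the factor that multiplies $a_\pi$ in each coordinate down to a power of two. This at most doubles the bound, so we may take $\kappa'=1120\kappa$.

### 5.4 Communication Scheduling

A *transmission* is the passage of one message over one link of its tree. It inherits the window of its stage.

**Lemma 7.** *Suppose that all densities are at most $Z$, and let $h>0$. Each transmission can be assigned a frame of its window so that, for every residue modulo $R$, the transmissions assigned to that residue can be executed in time $(Z/h+3)(h+\gamma)$, provided the senders hold the messages.*

**Proof.** Reduce all windows modulo $R$. If link $e$ has $n$ transmissions with window $I$, divide them into $\lceil nc_e/h\rceil$ *parcels* of at most $\lceil h/c_e\rceil$ transmissions each. By (4), a parcel can be sent as one transfer in time $h+\gamma$.

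Let $\rho(\pi,t)$ be the sum of $1/|I|$ over the parcels that use $\pi$ and whose window $I$ contains $t$. These windows have width at least $\deg(\pi)$, and only one window of each width contains $t$. Summing over powers of two $w$, we obtain
$$\rho(\pi,t)\le\frac Zh+\deg(\pi)\sum_{w\ge\deg(\pi)}\frac1w\le\frac Zh+2.$$

For $w=R,R/2,\dots,2$, process every window $I$ of width $w$. The parcels currently assigned to $I$ form a bipartite multigraph on the ports. By an Euler partition [8], its edges can be split into two classes whose degrees differ by at most one at every port. Move one class to each half of $I$. This raises $\rho(\pi,t)$ by at most $1/w$, so the total increase is less than 1.

In the end, every parcel is assigned to a single frame, and each port has at most $Z/h+3$ parcels per frame. By König's edge coloring theorem, the parcels of a frame split into at most $Z/h+3$ matchings. Each matching takes time at most $h+\gamma$. □

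### 5.5 Broadcasting Algorithm

**Proof of Theorem 3.** Set
$$U_0=\frac{18\gamma}{\varepsilon^2}+\frac{3(\kappa'+2)\gamma}{\varepsilon},\qquad N=\Big\lceil\frac{RU_0}{T^*}\Big\rceil,\qquad U=\frac{NT^*}{R}.$$
Then $U_0\le U\le U_0+\gamma$. Give each frame the duration $D=(1+\varepsilon)U=O(\gamma/\varepsilon^2)$. Exactly $N$ messages are released in each period of $R$ frames.

**Duration of a frame.** Lemmas 5 and 6 give timetables with densities at most $Z=U+(\kappa'+2)\gamma$. Apply Lemma 7 with $h=2\gamma/\varepsilon$. The communications of a frame take at most
$$\Big(1+\frac\varepsilon2\Big)Z+\frac{6\gamma}\varepsilon+3\gamma
\ \le\ \Big(1+\frac\varepsilon2\Big)U+\frac32(\kappa'+2)\gamma+\frac{9\gamma}\varepsilon\ \le\ D.$$

**Validity.** The messages released in frames $[qR,(q+1)R)$ follow the assignment of Lemma 7, shifted by $(q+1)R$ frames. Each frame then executes the parcels of its residue. In the first periods, the transmissions that would belong to a negative $q$ are omitted. No message is sent before its release, and every processor receives a message in an earlier frame than any in which it forwards it.

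**Latency.** Every message is delivered within $(R+244p)D\le248pD=O(\gamma p/\varepsilon^2)$. □

A port has $O(1/\varepsilon)$ parcels per frame, which is $O(p)$ in the range where Theorem 1 uses this schedule. A parcel is described by the number of its messages in each class. Together with the compactness argument of Section 5.3, this proves the complexity claims of Section 2.

## 6 Asymptotic Optimality

The asymptotic optimality results of [1] concern a fixed platform. Theorem 1 gives a rate of convergence that is uniform over all platforms. Define
$$\Gamma(p,\gamma,W)=p\gamma+\min\big\{(p\gamma)^{1/3}W^{2/3},\ p\sqrt{\gamma W}\big\}.$$
This function has three regimes.

| Steady-state bound $W$ | Order of $\Gamma$ |
|---|---|
| $W\le p\gamma$ | $p\gamma$ |
| $p\gamma\le W\le p^4\gamma$ | $(p\gamma)^{1/3}W^{2/3}$ |
| $W\ge p^4\gamma$ | $p\sqrt{\gamma W}$ |

### 6.1 The Series Problem

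**Theorem 5.** *For every platform and every $K\ge1$, with $W=KT^*$,*
$$W\le M(K)\le W+O(\Gamma(p,\gamma,W)).$$
*For all $p\ge16$ and $K\ge1$, some platform with start-up costs allowed has $M(K)-W=\Omega(\Gamma(p,\gamma,W))$. Some platform without start-up costs has $M(K)-W=\Omega(p\gamma+\sqrt{p\gamma W})$. Both platforms have $T^*=1$ and $1\le\gamma\le9/4$.*

**Proof.** Apply (2) and Theorem 1(a). In the three regimes, choose a rational $\varepsilon\le1$ within a factor of two of $1$, $(p\gamma/W)^{1/3}$, and $p\sqrt{\gamma/W}$, respectively. This gives the upper bound.

If $K<64p$, the chain gives both lower bounds. Otherwise, apply Lemma 2 with $d=\min\{\lfloor p/4\rfloor,\lfloor(K/p)^{1/3}\rfloor\}\ge4$. Then
$$K/d\ge p^{1/3}K^{2/3},\qquad\sqrt{pdK}=\Omega\big(\min\{p\sqrt K,\ p^{1/3}K^{2/3}\}\big),$$
and this minimum is at least $p$. Without start-up costs, apply Lemma 3 with $\delta=1/\lfloor\sqrt{K/r}\rfloor$. □

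In particular, the steady-state bound is within a factor $1+\varepsilon$ of the optimal makespan as soon as $W$ exceeds a constant times $p\gamma/\varepsilon^3$.

### 6.2 The Pipelined Problem

Now the source holds one divisible message of size $L$. A packet of size $q$ takes time $\beta_e+qc_e$ on link $e$. A schedule uses finitely many packets, and we allow a processor to form a packet from any data that it holds. Let $\beta=\max_e\beta_e>0$.

**Theorem 6.** *In this model, every platform can broadcast the message in time $LT^*+O(\Gamma(p,\beta,LT^*))$. For all $p\ge16$ and $L>0$, there is a platform with $T^*=\beta=1$ on which every schedule takes time $L+\Omega(\Gamma(p,1,L))$.*

**Proof.** Cut the message into $K=\lceil L\max_ec_e/\beta\rceil$ equal pieces. This gives a series of broadcasts with costs $Lc_e/K\le\beta$, so that $\gamma\le2\beta$ and $W=LT^*$. Theorem 5 gives the upper bound.

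If $L<64p$, use a chain with unit costs and unit start-up costs. Its last link cannot start before time $p-2$, and it is busy for at least $L+1$ time-units.

If $L\ge64p$, observe that the proofs of Lemmas 1 and 2 involve only amounts of data and never use their integrality. They apply with $K=L$, and we choose $d$ as in Theorem 5. □

On that chain, cutting the message into about $\sqrt{pL}$ packets leaves an excess of only $O(p+\sqrt{pL})$. The classical square-root formula for a pipeline thus underestimates the worst case, by a factor that grows to order $\sqrt p$.

## 7 Related Work

The closest work is [1], from which we take the model, the value $T^*$, and the use of weighted trees and matchings. Beaumont and Marchal [9] pursued the throughput problem under one-port constraints. Gabow and Manu [10] give arborescence packings with few distinct trees. The sparsity in Lemma 4 follows from standard arguments, and we claim no new technique for it.

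Throughput-optimal tree packings have since been developed for accelerator networks by Zhao et al. [11] and by Yang [12], who lists the joint optimization of bandwidth and delay as a next step. Both papers use link capacities rather than one-port transfers. Emdin, Guerraoui, and Paramonov [13] approximate the broadcast makespan within a factor $O(\log n)$ on undirected networks with unit capacities, where all links may be used at once. Their guarantee is multiplicative and holds for each instance. Ours is an additive worst-case bound, in a different model.

Rounding a fluid solution over a period of chosen length is a known idea. It appears in Bertsimas and Gamarnik [14] for job shops and packet routing, and in Legrand, Marchal, and Robert [15] for other collective operations. Section 4 is a quantitative version of it. Towles and Dally [16] study the related trade-off between the number of matchings and the wasted time in a switch with reconfiguration costs.

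The idea of inserting delays at a hierarchy of scales comes from Leighton, Maggs, and Rao [17]. Our halving process is closest to Rothvoss's proof of their theorem [18]. Reserved gaps, with shifts that stop at the scale of each operation, also appear in a recent paper on flow shops [19]. These results lose at least a constant factor in the load. Here we may lose only a factor $1+\varepsilon$, and every transfer occupies two ports. This is the reason for the weighted groups, the use of Theorem 4, and the widths based on degrees.

## 8 Conclusion

On every one-port platform, a throughput within a fixed factor $1+\varepsilon$ of the optimum is compatible with a latency of $O(\gamma p)$. When start-up costs are allowed, we have determined the worst-case latency up to a constant factor for every slack $\varepsilon\in(0,1]$. In the same model, we have determined the worst-case excess of the makespan over the steady-state bound.

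Without start-up costs, the worst-case latency lies between $\Omega(\gamma p/\varepsilon)$ and $O\big((\gamma p/\varepsilon)\min\{p,1/\varepsilon\}\big)$. We have not closed this gap. It would also be useful to approximate the best latency of a given platform at a prescribed throughput.
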